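# A Note on the Smallest Semidefinite Blocks for Two Variants of the Trust-Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly, Ouyang and Yang convexified quadratic optimization over two balls in $\mathbb R^n$, and over a ball and a special second-order conic set, with two semidefinite blocks of order $n+1$. Burer did so with one block of order $n+2$. For $n\ge3$, whenever the boundaries of the two constraints cross, we prove that these are the only minimal choices: every exact formulation of the lifted convex hull has two blocks of order at least $n+1$ or one of order at least $n+2$. This holds with any number of auxiliary variables, smaller blocks and second-order cone constraints, even if the Shor, Kronecker and Lorentz separability constraints are granted for free. With the same free constraints, fixed radii and offsets, and large $n$, every additional linear or second-order conic system of polynomial size leaves a worst-case relative gap of $\Omega(1/\log^2 n)$.

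**Keywords:** Convex hull, Semidefinite programming, Extended formulation, Trust-region subproblem

## 1 Introduction

The trust-region subproblem (TRS) in $n$ variables is convexified by the Shor relaxation, which has one linear matrix inequality (LMI) of order $n+1$. If the ball is cut by a halfspace, one extra second-order cone (SOC) constraint restores exactness [17]. We ask what must be added for the following two special cases of a model of Eltved and Burer [8]:

$$\min\{\,x^THx+2g^Tx \mid \|x\|\le1,\ \|x-c\|\le a\,\},\qquad a>0, \tag{1}$$

and

$$\min\{\,x^THx+2g^Tx \mid \|x\|\le1,\ \|x\|\le b^Tx-a\,\}. \tag{2}$$

Kelly, Ouyang and Yang [12] split each feasible region along a hyperplane. This describes its lifted convex hull by two LMIs of order $n+1$ and a few linear and SOC constraints. Burer [6] replaced the two LMIs by one of order $n+2$. Relaxations in the original lifted variables have also been strengthened, by the Kronecker constraint of Anstreicher [1] and recently by the Lorentz separability constraint of Burer and Anstreicher [7].

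Much less is known about lower bounds. The neighborliness method of Fawzi [9], Averkov [2] and Saunderson [15] shows that some LMI must have order at least $n+1$. To our knowledge, this is the best previous bound on the block orders for (1) and (2). It holds for every feasible region with interior, so it does not distinguish these problems from the TRS. In particular, it leaves open whether SOC constraints in an extended space can make the Shor relaxation exact.

Our contribution has two parts. Both assume that $n\ge3$ and that the splitting hyperplane meets the open unit ball. Both concern formulations that do not depend on the objective.

First, we determine all possible block orders. The lifted convex hull can be described by LMIs of orders $k_1,\dots,k_N$, together with auxiliary variables and linear and SOC constraints, if and only if

$$\sum_{j=1}^N\max\{k_j-n,\,0\}\ \ge\ 2. \tag{3}$$

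Thus the block orders in [12] and [6] cannot be reduced. Condition (3) remains necessary when the Shor, Kronecker and Lorentz separability constraints are imposed without being counted.

Second, we bound what small constraints can achieve approximately. Add to those free constraints any $N$ conic constraints of dimension at most $d$, again with auxiliary variables. The worst-case relative gap is then at least $\gamma/(d\log(2dN))^2$, provided that $d\log(2dN)\le\gamma n$. The constant $\gamma>0$ depends only on $a$ and $\|c\|$ or $\|b\|$.

The first proof uses cone factorizations [11], chains of faces as in [2, 15], and a local analysis at generic points in the spirit of Scheiderer [16]. It has two new ingredients. We show that a lone block of order $n+1$ must behave locally like the Shor block. We also construct valid quadratics that cannot use such a block but converge to squares that need it. The second proof combines these quadratics with the disjointness argument of Braun, Fiorini, Pokutta and Steurer [5]; see also Fawzi and Parrilo [10].

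Section 2 collects preliminaries. Section 3 proves (3), Section 4 treats approximation, and Section 5 concludes.

**Notation.** $\mathcal S^k$ denotes the real symmetric matrices of order $k$, $\mathcal S^k_+$ the positive semidefinite ones, and $A\bullet B=\operatorname{tr}(AB)$. A *quadratic* is a polynomial of degree at most two. The dual $\mathcal K^*$ of a cone $\mathcal K$ is taken inside the linear span of $\mathcal K$. We write $s_\pm=\max\{\pm s,0\}$.

## 2 The lifted convex hull and its relaxations

Let $\mathcal E_1$ be the unit ball, let $\mathcal E_2$ be the set defined by the second constraint of (1) or (2), and let $\mathcal F=\mathcal E_1\cap\mathcal E_2$. The lifted convex hull is

$$\mathcal C(\mathcal F)=\operatorname{conv}\{(x,xx^T)\mid x\in\mathcal F\}.$$

To treat both problems at once, put $g_1=1-\|x\|^2$ and define $g_2,s,h$ as follows.

| Problem | $g_2$ | $s$ | $h$ |
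|---|---|---|---|
| (1) | $a^2-\Vert x-c\Vert^2$ | $2c^Tx+a^2-1-\Vert c\Vert^2$ | $1$ |
| (2) | $(b^Tx-a)^2-\Vert x\Vert^2$ | $b^Tx-a-1$ | $s+2$ |

In both cases $g_2-g_1=sh$, and $h$ is an affine function of $s$ that is positive on $\mathcal F$. The hyperplane $\{s=0\}$ defines the partition in [12].

**Assumption 1.** *We have $n\ge3$, and $s$ is nonconstant and vanishes somewhere in the open unit ball.*

The condition on $s$ reads $|1-a|<\|c\|<1+a$ for (1), and $|a+1|<\|b\|$ for (2). If it fails, one piece of the partition is all of $\mathcal F$. Assumption 1 is in force throughout.

Rotate so that $c$ or $b$ is a positive multiple of the first unit vector, and write $x=(x_1,y)$ with $y\in\mathbb R^{n-1}$. The two boundaries meet in the sphere

$$\Gamma=\{x\mid s(x)=0,\ \|x\|=1\}=\{(\xi,y)\mid\|y\|=\rho\},\qquad\rho>0.$$

We will use the following observation:

$$(x_1,y)\in\mathcal F,\quad\|\tilde y\|<\|y\|\quad\Longrightarrow\quad(x_1,\tilde y)\in\operatorname{int}\mathcal F. \tag{4}$$

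Let $\mathcal K_1,\dots,\mathcal K_N$ be closed pointed convex cones. A set $\mathcal P$ is *representable over* these cones if

$$\mathcal P=\{(x,X)\mid\exists\,w:\ G_0(x,X,w)=0,\ \ G_j(x,X,w)\in\mathcal K_j\ \ (1\le j\le N)\} \tag{5}$$

for some affine maps $G_0,\dots,G_N$. The known upper bounds are as follows.

**Proposition 1** ([12, Propositions 5 and 7], [6, Theorems 1 and 2]). *The set $\mathcal C(\mathcal F)$ is representable over two copies of $\mathcal S^{n+1}_+$ and finitely many half-lines and second-order cones. The same holds with the two copies replaced by one copy of $\mathcal S^{n+2}_+$.*

For a quadratic $f$, let $\hat f(x,X)$ be the affine function obtained by replacing $xx^T$ with $X$. We call $f$ *valid* for a set if $\hat f\ge0$ on that set.

Let $\mathcal R_0$ be the set of all $(x,X)$ such that $\hat\varphi(x,X)\ge0$ for every quadratic of the form

$$\varphi(x)=\sigma(x)+\mu_1g_1(x)+\mu_2g_2(x)+\beta(x,x). \tag{6}$$

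Here $\sigma$ is a quadratic nonnegative on $\mathbb R^n$, the $\mu_i$ are nonnegative, and $\beta$ is a bi-affine function nonnegative on $\mathcal E_1\times\mathcal E_2$.

Clearly $\mathcal C(\mathcal F)\subseteq\mathcal R_0$. For (1), the terms $\beta$ express the Lorentz separability constraint of [7]. For both problems they include $\beta(x,x')=S\bullet(M_1(x)\otimes M_2(x'))$, where $S\succeq0$ and $M_i$ is the arrow matrix of $\mathcal E_i$. Hence $\mathcal R_0$ is contained in the relaxation $\mathcal R_{\rm shor}\cap\mathcal R_{\rm ksoc}$ used in [12]. It is the relaxation that we grant for free.

**Lemma 2.** *Let $\mathcal P\supseteq\mathcal C(\mathcal F)$ be convex. Every quadratic valid for $\mathcal R_0\cap\mathcal P$ equals $\varphi+\psi$, where $\varphi$ is valid for $\mathcal R_0$ and $\psi$ is valid for $\mathcal P$.*

*Proof.* No nonzero quadratic vanishes on $\mathcal F$, so $\mathcal C(\mathcal F)$ has interior. Thus $\mathcal R_0$ and $\mathcal P$ have a common interior point. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained [14, Corollary 16.4.1]. ∎

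The next lemma is a version of the factorization theorem of [11].

**Lemma 3.** *Let $\mathcal P\supseteq\mathcal C(\mathcal F)$ be given by (5), and put $\mathcal K_{N+1}=\mathbb R_+$. After replacing each $\mathcal K_j$ by one of its faces, there are maps $A_j:\mathcal F\to\mathcal K_j$ with the following properties.*

*(i) For every quadratic $\psi$ valid for $\mathcal P$, there are $B_j\in\mathcal K_j^*$ such that*

$$\psi(x)=\sum_{j=1}^{N+1}\langle A_j(x),B_j\rangle\qquad\text{for all }x\in\mathcal F. \tag{7}$$

*(ii) The set of functions $\sum_{j\ge2}\langle A_j(\cdot),B_j\rangle$ with $B_j\in\mathcal K_j^*$ is closed under pointwise limits.*

*(iii) If the cones are semialgebraic, so are the maps $A_j$.*

*Proof.* For each $x\in\mathcal F$, choose $w(x)$ feasible in (5) for $(x,xx^T)$. If the cones are semialgebraic, the choice can be made semialgebraically [4]. Set $A_j(x)=G_j(x,xx^T,w(x))$ and $A_{N+1}(x)=1$.

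For $j\le N$, replace $\mathcal K_j$ by the smallest face containing all feasible values of $G_j$. A relative interior point of the feasible set of triples $(x,X,w)$ is mapped into the relative interior of each of these faces. Conic strong duality now gives (7).

Shrink each $\mathcal K_j$ again, to the smallest face containing $A_j(\mathcal F)$. Projecting $B_j$ onto the span of this face preserves (7). Suppose that the sum in (ii) vanishes identically. Then so does each term, so each $B_j$ exposes a face containing $A_j(\mathcal F)$. This forces $B_j=0$. The set in (ii) is therefore the image of a closed cone under a linear map whose kernel meets that cone only at zero. Such an image is closed. ∎

## 3 Semidefinite reformulations

We first construct valid quadratics for which $\mathcal R_0$ gives no help. We then show that one block of order $n+1$ cannot certify all of them.

### 3.1 Valid quadratics near squares

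Let $\mathcal V$ be the set of affine functions that are negative on $\mathcal F\cap\{y=0\}$ and positive at some point of $\Gamma$. This set is open and semialgebraic, and it contains $y_1-\rho/2$. For every $\ell\in\mathcal V$, the hyperplane $\{\ell=0\}$ contains an interior point of $\mathcal F$ at which $s=0$, and $s$ is nonconstant on this hyperplane.

**Lemma 4.** *For every $\ell\in\mathcal V$, there are points $p_1,p_2\in\mathcal F\cap\{\ell=0\}$, affine functions $m_\delta$ and quadratics $f_\delta$, for $\delta>0$, such that:*

*(i) $m_\delta\to\ell$ and $f_\delta\to\ell^2$ as $\delta\to0$;*

*(ii) $f_\delta\ge0$ on $\mathcal F$, and $f_\delta=m_\delta^2$ on $\Gamma$;*

*(iii) $f_\delta$ vanishes on $Z_\delta:=\{p_1,p_2\}\cup(\Gamma\cap\{m_\delta=0\})$.*

*Proof.* After rotating $y$, we may assume that $\ell$ depends only on $(x_1,y_1)$. Let $p_1$ maximize and $p_2$ minimize $s$ over $\mathcal F\cap\{\ell=0\}$. We take both points in the $(x_1,y_1)$-plane, which is possible because projection onto that plane maps $\mathcal F$ into itself. Write $s(p_1)=s_1>0$ and $s(p_2)=-s_2<0$.

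Since $\{\ell=0\}$ meets $\operatorname{int}\mathcal F$, there are Lagrange multipliers $\nu_1,\nu_2$ such that

$$t_1=s_1-s-\nu_1\ell\qquad\text{and}\qquad t_2=s_2+s-\nu_2\ell$$

are nonnegative on $\mathcal F$. These affine functions are nonzero, so they are positive on $\operatorname{int}\mathcal F$. As $t_i(p_i)=0$, each $p_i$ is a boundary point. The identity $g_2-g_1=sh$ then gives

$$g_1(p_1)=0<g_2(p_1),\qquad g_2(p_2)=0<g_1(p_2). \tag{8}$$

Because $\ell(p_i)=0$, the point $p_i$ is not on the axis $\{y=0\}$. By (4), its projection onto the axis is interior to $\mathcal F$. At that projection we have $0<t_i=-\nu_i\ell$ and $\ell<0$. Hence $\nu_i>0$.

Define the positive numbers

$$\kappa=\frac{s_1+s_2}{\nu_1h(p_2)+\nu_2h(p_1)},\qquad\tau_1=\frac{\kappa h(p_2)+\delta s_2}{s_1+s_2},\qquad\tau_2=\frac{\kappa h(p_1)+\delta s_1}{s_1+s_2},$$

and set

$$m_\delta=\kappa h-\tau_1t_1-\tau_2t_2,$$

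$$f_\delta=m_\delta^2+\delta^2s^2+2\delta\big[\kappa(g_1+g_2)+s(\tau_1t_1-\tau_2t_2)\big].$$

Since $h$ is affine in $s$, we have $(s_1+s_2)h=h(p_2)(s_1-s)+h(p_1)(s_2+s)$. Thus $m_0=\ell$, which proves (i).

On $\mathcal F$ we have $2\min\{g_1,g_2\}=g_1+g_2-|s|h$. Therefore

$$f_\delta=(m_\delta+\delta|s|)^2+4\delta\big[\tau_1s_+t_1+\tau_2s_-t_2+\kappa\min\{g_1,g_2\}\big]\quad\text{on }\mathcal F. \tag{9}$$

Indeed, after substituting $s_\pm=(|s|\pm s)/2$, the terms linear in $|s|$ cancel by the definition of $m_\delta$. This proves (ii).

Finally, $t_2(p_1)=t_1(p_2)=s_1+s_2$ yields

$$m_\delta(p_1)=-\delta s_1,\qquad m_\delta(p_2)=-\delta s_2. \tag{10}$$

By (8) and (10), every term of (9) vanishes at $p_1$ and $p_2$. Together with (ii), this proves (iii). ∎

**Remark.** Identity (9) has the form of a dual certificate for the formulations in [6, 12]. For example, take two unit balls with $c=e_1$, and let $\ell=y_1-3/5$ and $\delta=2/3$. The construction gives a positive multiple of

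$$15(y_1-4/5)^2-5(2x_1-1)^2+2(g_1+g_2).$$

**Lemma 5.** *In the construction of Lemma 4, let $\delta>0$ be so small that $m_\delta\in\mathcal V$. Then $Z_\delta$ affinely spans $\mathbb R^n$, and there is a constant $C$ such that*

$$\max_{\mathcal F}\varphi\le C\max_{Z_\delta}\varphi\qquad\text{for every quadratic }\varphi\text{ valid for }\mathcal R_0. \tag{11}$$

*For fixed $a$, $\|c\|$ or $\|b\|$, $\ell(x_1,y_1)$ and $\delta$, the constant does not depend on $n$.*

*Proof.* Keep the coordinates of the previous proof and write $y=(y_1,y')$. All numbers in that proof are determined by the section of $\mathcal F$ with the $(x_1,y_1)$-plane, so they do not depend on $n$.

Since $m_\delta\in\mathcal V$, we have

$$\Gamma':=\Gamma\cap\{m_\delta=0\}=\{(\xi,\eta,y')\mid\|y'\|=\rho'\}$$

with $|\eta|<\rho$ and $\rho'>0$. This set is nonempty because $n\ge3$. Its center $o=(\xi,\eta,0)$ is interior to $\mathcal F$.

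By (10), the values of $(s,m_\delta)$ at $o,p_1,p_2$ are $(0,0)$, $(s_1,-\delta s_1)$ and $(-s_2,-\delta s_2)$. Hence these three points affinely span the $(x_1,y_1)$-plane. It follows that every point of $\mathcal F$ is an affine combination of $p_1$, $p_2$ and two antipodal points of $\Gamma'$, with coefficients bounded independently of $n$. In particular, $Z_\delta$ affinely spans $\mathbb R^n$.

By separation, the quadratics valid for $\mathcal R_0$ are the limits of those in (6). Each of the four terms in (6) is nonnegative on $\mathcal F$. It thus suffices to prove (11) for each term.

The function $\sqrt\sigma$ is the norm of an affine map, so the bounded affine combinations above give (11) for $\sigma$. For $g_1$ and $g_2$, it follows from (8).

For $\beta$, we use an elementary bound. If an affine function is nonnegative on a ball of radius $r$ centered at a point of $\mathcal F$, then on $\mathcal F$ it is at most $1+2/r$ times its value at the center. Let $\epsilon=\max_{z\in Z_\delta}\beta(z,z)$, and take $z\in\Gamma'$ and $x\in\mathcal F$.

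1. Since $p_1\in\operatorname{int}\mathcal E_2$, the bound applied to $\beta(p_1,\cdot)$ gives $\beta(p_1,z)=O(\epsilon)$.
2. Thus $\beta((p_1+z)/2,z)=O(\epsilon)$. This midpoint is interior to $\mathcal E_1$, so $\beta(x,z)=O(\epsilon)$.
3. Averaging over antipodal points of $\Gamma'$ gives $\beta(x,o)=O(\epsilon)$. Since $o\in\operatorname{int}\mathcal E_2$, we obtain $\beta(x,x)=O(\epsilon)$.

By rotational symmetry, the three radii used here depend on neither $z$ nor $n$. ∎

### 3.2 The orders of the blocks

The *height* of a closed pointed convex cone is the largest number of nonzero faces in a strictly increasing chain. The cone $\mathcal S^k_+$ has height $k$, and a second-order cone has height at most two. Passing to a face does not increase the height.

In the next lemma, the maps $A_j$ are as in Lemma 3. We assume that $\mathcal K_1$ is a face of $\mathcal S^{n+1}_+$, so that $\mathcal K_1^*\subseteq\mathcal S^{n+1}_+$, and that all other cones have height at most $n$. We also assume that all $A_j$ are analytic on a dense open subset $U$ of $\operatorname{int}\mathcal F$.

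**Lemma 6.** *Let $V\subseteq\mathcal V$ be an open ball, and let $B_j:V\to\mathcal K_j^*$ be analytic maps such that*

$$\ell(x)^2=\sum_j\langle A_j(x),B_j(\ell)\rangle\qquad\text{for all }x\in\mathcal F,\ \ell\in V. \tag{12}$$

*Let $\Omega$ be the union of the hyperplanes $\{\ell=0\}$ with $\ell\in V$. Then $\Omega$ is open, $U\cap\Omega\ne\varnothing$, and the following hold.*

*(i) $\ell(x)^2=A_1(x)\bullet B_1(\ell)$ for all $x\in U\cap\Omega$ and $\ell\in V$.*

*(ii) For every nonzero $B\in\mathcal S^{n+1}_+$, the function $A_1(\cdot)\bullet B$ agrees on $U\cap\Omega$ with a nonzero quadratic that is nonnegative on $\mathbb R^n$.*

*Proof.* Varying the constant term of $\ell$ shows that $\Omega$ is open. It meets $\operatorname{int}\mathcal F$, and hence $U$. Fix $x_*\in U\cap\Omega$, an open ball $W\subseteq U\cap\Omega$ around it, and $\ell_*\in V$ with $\ell_*(x_*)=0$.

Call pairs $(z_0,\ell_0),\dots,(z_n,\ell_n)\in W\times V$ a *frame* if $\ell_i(z_k)=0$ exactly when $i\ne k$. We need two facts about frames.

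First, frames exist. Choose $n+1$ points $z_k$ in $W\cap\{\ell_*=0\}$, any $n$ of which are affinely independent. Choose also a point $v$ with $\ell_*(v)=1$. For each $i$, the equations $\ell_i(v)=1$ and $\ell_i(z_k)=0$, $k\ne i$, have the unique solution $\ell_i=\ell_*$. Now move $z_0$ slightly off the hyperplane. The solutions stay in $V$, and the points become affinely independent, so $\ell_i(z_i)\ne0$.

Second, any sufficiently small change of one pair extends to a small change of the whole frame. If $(z',\ell')$ is close to $(z_i,\ell_i)$, put $\tau=\ell'(z')/\ell_i(z_i)$. Since $\ell_i$ is nonconstant, there is an affine automorphism $\Theta$ close to the identity with $z'=\Theta z_i$ and $\ell'=\tau\,\ell_i\circ\Theta^{-1}$. Apply this same transformation to all pairs.

To prove (i), fix $j\ge2$ and suppose that $\langle A_j(x),B_j(\ell)\rangle$ is not identically zero on $W\times V$. Being analytic and nonnegative, it is positive on a dense open subset. By $n+1$ successive small changes, we obtain a frame with

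$$\langle A_j(z_i),B_j(\ell_i)\rangle>0\qquad(0\le i\le n).$$

Every term in (12) is nonnegative, so $\langle A_j(z_i),B_j(\ell_k)\rangle=0$ for $i\ne k$. Consider the faces

$$\{A\in\mathcal K_j\mid\langle A,B_j(\ell_k)\rangle=0\text{ for all }k>i\},\qquad i=0,\dots,n. \tag{13}$$

The nonzero element $A_j(z_i)$ belongs to the $i$th face and to no earlier one. These faces therefore form a chain of $n+1$ nonzero faces, contradicting the height bound. Since $x_*$ was arbitrary, (i) follows.

By (i), every frame also yields a chain (13) for $j=1$. In $\mathcal S^{n+1}_+$, the smallest of $n+1$ strictly nested nonzero faces is a ray. Thus $A_1(z_0)$ has rank one. Varying the frame shows that $A_1$ has rank one on a nonempty open subset of $W$.

Let $D=\dim\mathcal S^{n+1}$, which is also the dimension of the space of quadratics. Choose $\lambda_1,\dots,\lambda_D\in V$ whose squares form a basis of that space. Then choose $v_1,\dots,v_D\in W$ such that the matrix $(\lambda_i(v_k)^2)$ is invertible. By (i), both the matrices $B_1(\lambda_i)$ and the matrices $A_1(v_k)$ are bases of $\mathcal S^{n+1}$.

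If $(E_i)$ is the dual basis of $(B_1(\lambda_i))$, then (i) gives

$$A_1(x)=Q(x):=\sum_{i=1}^D\lambda_i(x)^2E_i\qquad\text{for all }x\in U\cap\Omega.$$

The $2\times2$ minors of $Q$ vanish on an open set, and hence everywhere. Moreover, $Q(x)$ is never zero, because the $\lambda_i$ have no common zero. So $Q(x)$ is symmetric of rank one for all $x$, and its trace never vanishes. The trace is positive on $W$, so $Q(x)\succeq0$ on all of $\mathbb R^n$.

Consequently, $Q(\cdot)\bullet B$ is a nonnegative quadratic. It is nonzero because the matrices $Q(v_k)$ span $\mathcal S^{n+1}$. ∎

**Theorem 7.** *Under Assumption 1, let $\mathcal P$ be representable over one copy of $\mathcal S^{n+1}_+$ and finitely many semialgebraic cones of height at most $n$. Then $\mathcal R_0\cap\mathcal P\ne\mathcal C(\mathcal F)$. In particular, $\mathcal P\ne\mathcal C(\mathcal F)$.*

*Proof.* Suppose that $\mathcal R_0\cap\mathcal P=\mathcal C(\mathcal F)$. Take the maps $A_j$ of Lemma 3, with the semidefinite block first. A semialgebraic map on an open semialgebraic set is analytic on a dense open subset [4]. This supplies the set $U$ required by Lemma 6.

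Let $\ell\in\mathcal V$, and let $\delta>0$ be small. Lemma 2 gives $f_\delta=\varphi+\psi$. Both summands are nonnegative on $\mathcal F$, so $\varphi$ vanishes on $Z_\delta$. Lemma 5 implies that $\varphi=0$. Hence $f_\delta$ is valid for $\mathcal P$, and so is its limit $\ell^2$.

By Lemma 3(i) and semialgebraic choice, there are semialgebraic maps $B_j(\ell)$ satisfying (12) on $\mathcal V$. They are analytic on some open ball $V\subseteq\mathcal V$. Let $\Omega$ be as in Lemma 6.

Fix $\ell\in V$. For small $\delta$ we have $m_\delta\in V$, and hence $Z_\delta\subseteq\mathcal F\cap\Omega$. Write $f_\delta$ in the form (7), with multipliers $B_j^\delta$. We claim that $B_1^\delta=0$.

Otherwise, Lemma 6(ii) gives a nonzero, globally nonnegative quadratic $\sigma$ with $\sigma\le f_\delta$ on $U\cap\Omega$. This set is dense in $\mathcal F\cap\Omega$, so $\sigma$ vanishes on $Z_\delta$. The zeros of $\sigma$ form a proper affine subspace, whereas $Z_\delta$ affinely spans $\mathbb R^n$. This contradiction proves the claim.

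Letting $\delta\to0$ and using Lemma 3(ii), we find that every $\ell\in V$ has a representation (12) with $B_1(\ell)=0$. Select such representations semialgebraically, and restrict them to a smaller ball on which they are analytic. Lemma 6(i) then says that each $\ell$ in this ball vanishes on a nonempty open set. This is impossible. ∎

**Corollary 8.** *Under Assumption 1, the following are equivalent for positive integers $k_1,\dots,k_N$.*

*(a) The set $\mathcal C(\mathcal F)$ is representable over $\mathcal S^{k_1}_+,\dots,\mathcal S^{k_N}_+$ and finitely many half-lines and second-order cones.*

*(b) $\mathcal C(\mathcal F)=\mathcal R_0\cap\mathcal P$ for some set $\mathcal P$ representable in this way.*

*(c) Inequality (3) holds.*

*Proof.* Clearly (a) implies (b). If (3) fails, then at most one block has order $n+1$, and all other cones have height at most $n$. So Theorem 7 shows that (b) implies (c). Finally, (c) implies (a) by Proposition 1, since an LMI can be padded with zeros. ∎

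## 4 Cuts and approximate reformulations

In the experiments of [12], a few linear cuts generated for a given objective usually close the gap. We now study systems of cuts that must serve all objectives. For a relaxation $\mathcal R\supseteq\mathcal C(\mathcal F)$, define

$$\operatorname{gap}(\mathcal R)=\sup\Big\{\min_{\mathcal F}f-\inf_{\mathcal R}\hat f\ \Big|\ f\text{ quadratic},\ 0\le f\le1\text{ on }\mathcal F\Big\}.$$

We use Razborov's lemma on set disjointness. Let $k=4q-1$. For $i\in\{0,1\}$, let $\mathbb P_i$ be the uniform distribution on pairs $(I,J)$ of $q$-element subsets of $\{1,\dots,k\}$ with $|I\cap J|=i$. Write $\mathbb E_i$ for the corresponding expectation.

**Proposition 9** ([13]). *There are absolute constants $\alpha\in(0,1)$ and $c_0>0$ such that, for all sufficiently large $k$ and all families $\mathcal I,\mathcal J$ of $q$-element subsets,*

$$\mathbb P_1(\mathcal I\times\mathcal J)\ge\alpha\,\mathbb P_0(\mathcal I\times\mathcal J)-2^{-c_0k}.$$

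**Theorem 10.** *Under Assumption 1, there is $\gamma>0$, depending only on $a$ and $\|c\|$ or $\|b\|$, with the following property. If $\mathcal P\supseteq\mathcal C(\mathcal F)$ is representable over $N\ge1$ cones of dimension at most $d$, where $d\ge1$ and $d\log(2dN)\le\gamma n$, then*

$$\operatorname{gap}(\mathcal R_0\cap\mathcal P)\ge\frac{\gamma}{(d\log(2dN))^2}.$$

*Proof.* All constants below are independent of $n$, $N$ and $d$. Put $\epsilon=\operatorname{gap}(\mathcal R_0\cap\mathcal P)$.

Apply Lemmas 4 and 5 to $\ell=y_1-\rho/2$ and a fixed small $\delta>0$. The quadratic $f_\delta$ is a fixed function of $x_1$, $y_1$ and $\|y\|^2$, so a fixed positive multiple of it takes values in $[0,1]$ on $\mathcal F$. Rotating this multiple gives, for each unit vector $u\in\mathbb R^{n-1}$, a quadratic $f^u$ with $0\le f^u\le1$ on $\mathcal F$ and

$$f^u(\xi,\rho v)=c_1(u^Tv-\theta)^2\qquad\text{whenever }\|v\|=1.$$

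Here $c_1>0$ and $0<\theta<1$ are constants.

The quadratic $f^u+\epsilon$ is valid for $\mathcal R_0\cap\mathcal P$. Split it as $\varphi^u+\psi^u$ by Lemma 2. At the zeros of $f^u$ in $\mathcal F$ we have $\varphi^u\le\epsilon$. Lemma 5 and rotational symmetry therefore give

$$|\psi^u-f^u|=|\epsilon-\varphi^u|\le C\epsilon\qquad\text{on }\mathcal F. \tag{14}$$

Let $k=4q-1\le n-2$ be large enough for Proposition 9, with $q\ge1/\theta$. Put $\omega=(1-\theta)/(1-1/q)$, which lies in $[1-\theta,1]$. For each $q$-element set $I$, define the unit vector

$$u_I=\big(\sqrt{1-\omega},\ \sqrt{\omega/q}\,\mathbf 1_I,\ 0\big)\in\mathbb R^{n-1}.$$

Then $u_I^Tu_J-\theta=\omega(|I\cap J|-1)/q$. By (14), the matrix

$$M_{IJ}=\frac{q^2}{c_1\omega^2}\,\psi^{u_I}(\xi,\rho u_J)$$

satisfies $|M_{IJ}-(|I\cap J|-1)^2|\le C_1\epsilon k^2$. By Lemma 3(i), $M$ is a sum of $N+1$ entrywise nonnegative matrices, each of rank at most $d$.

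Suppose that $C_1\epsilon k^2\le\alpha/8$. Then every summand has entries in $[0,k^2]$. Put $\zeta=\alpha/(8(N+1))$. From the rows of each summand, choose a maximal subset that is $\zeta$-separated in the maximum norm. A volume comparison in the row space shows that this subset has at most $(1+2k^2/\zeta)^d$ elements.

Replace every row by a nearest chosen row, and add the resulting matrices. Their sum $M'$ satisfies

$$|M'_{IJ}-(|I\cap J|-1)^2|\le\alpha/4.$$

Moreover, $M'$ is a sum of at most

$$r=(N+1)(1+2k^2/\zeta)^d$$

nonnegative rank-one matrices with entries at most $k^2$.

Each of these rank-one matrices $T$ is $k^2$ times an outer product of vectors with entries in $[0,1]$. Integrating Proposition 9 over the level sets of the two vectors gives $\mathbb E_1T\ge\alpha\,\mathbb E_0T-k^22^{-c_0k}$. Summing, we obtain

$$\frac\alpha4\ \ge\ \mathbb E_1M'\ \ge\ \alpha\Big(1-\frac\alpha4\Big)-rk^22^{-c_0k}.$$

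Thus $rk^2\ge(\alpha/2)2^{c_0k}$, and taking logarithms gives

$$k\le C_2\,d\log(kN). \tag{15}$$

Now let $k$ be the least integer congruent to $3$ modulo $4$ with $k\ge C_3\,d\log(2dN)$. For a sufficiently large constant $C_3$, this $k$ meets the lower bounds required above and violates (15). If $\gamma$ is sufficiently small, the hypothesis also ensures $k\le n-2$. Hence $\epsilon>\alpha/(8C_1k^2)$, which proves the theorem after decreasing $\gamma$. ∎

An SOC constraint of dimension $t$ can be split into at most $t$ such constraints of dimension at most three [3]. So, for fixed $a$ and $\|c\|$ or $\|b\|$, any linear or SOC system of size polynomial in $n$ leaves a gap of $\Omega(1/\log^2n)$ when added to $\mathcal R_0$. Reaching a gap of $o(n^{-2})$ requires size $2^{\Omega(n)}$.

## 5 Conclusion

Under Assumption 1, the two blocks of Kelly, Ouyang and Yang and the single larger block of Burer are the only minimal semidefinite structures for the lifted convex hulls of (1) and (2). The Shor, Kronecker and Lorentz separability constraints do not lower this requirement. In high dimension, adding polynomially many constraints of bounded dimension leaves an inverse polylogarithmic gap. We make no claim for $n=2$, and we do not know whether the rate in Theorem 10 is sharp.
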